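# A converse to the Tikhonov regularization theorem for P₀ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuous function $F$, consider the complementarity problem $x\ge p$, $F(x)\ge q$, $\langle x-p,F(x)-q\rangle=0$ with data $(p,q)$. We ask for a regularization method, of any kind, that is continuous on the whole data space, has only solutions as limits along convergent data, and stays bounded near one datum. We prove that such a method exists if and only if $F$ is a $P_0$-function. Under a growth condition, the best mean-square Hölder exponent of a randomized method is $1$ for $P_0$-functions and $1/2$ for all others. For the general problem with two continuous maps from $E^n$ to $E^n$ and a proper natural residual, a stable method exists exactly when all solution sets are cell-like. If the two maps are also analytic, this means that they form a $P_0$-pair.

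## 1. Introduction

Let $g,h:E^n\to E^m$ be continuous maps between Euclidean spaces. For a *datum* $d=(p,q)\in E^{2m}$, we seek $x\in E^n$ with

$$g(x)\ge p,\qquad h(x)\ge q,\qquad \langle g(x)-p,\,h(x)-q\rangle=0. \tag{1.1}$$

For $d=0$ this is, up to the signs of $g$ and $h$, the general nonlinear complementarity problem of [1]. Its solution set $S(d)$ is the zero set of the natural residual

$$\Phi_d(x)=\min\{g(x)-p,\ h(x)-q\}.$$

Minima and inequalities are taken componentwise. For $m=n$, $g(x)=x$ and $h=F$ we obtain

$$x\ge p,\qquad F(x)\ge q,\qquad \langle x-p,\,F(x)-q\rangle=0. \tag{1.2}$$

This is the classical problem for the function $F(\cdot+p)-q$. Thus $d$ describes constant errors in the argument and in the value of $F$.

Recall that $F$ is a *$P_0$-function* [2] if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. For such functions the Tikhonov equation

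$$\min\{x-p,\ F(x)+\alpha(x-p)-q\}=0,\qquad \alpha>0, \tag{1.3}$$

has exactly one solution. If $S(d)$ is nonempty and bounded, that solution approaches $S(d)$ as $\alpha\to0$. This was proved by Facchinei and Kanzow [3] for smooth $F$, and by Ravindran and Gowda [4] for continuous $F$. The same hypothesis underlies the continuation methods of [5], the Newton method of [6] and the connectedness of bounded solution sets [7].

In order to dispense with it, the paper [1] minimizes a functional which, in our notation, is

$$\sum_{i=1}^m (g_i(x)-p_i)^2(h_i(x)-q_i)^2+\sum_{j=1}^{2m}\alpha^{\mu_j}\varphi_j(x)+\alpha\|x-x^*\|^2. \tag{1.4}$$

Here $0\le\mu_j<1$, the $\varphi_j$ are the violations of the $2m$ inequalities in (1.1), and $x^*$ is a reference point. The minimizers accumulate at solutions whenever solutions exist. However, they need not be unique or continuous in $d$. So it remains to ask whether some other construction gives well-posed regularized problems without the $P_0$ condition. To cover all constructions, we put no restriction on how the regularized solution $R_k(d)$ is produced.

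**Definition.** A *stable regularization* of (1.1) is a sequence of continuous maps $R_k:E^{2m}\to E^n$ such that

(a) if $k_j\to\infty$, $d_j\to d$ and $R_{k_j}(d_j)\to x$, then $x\in S(d)$;

(b) the maps $R_k$ are uniformly bounded on some nonempty open set of data.

Condition (a) forbids convergence to a wrong answer. Condition (b) excludes methods that simply run off to infinity.

Our main result, Theorem 2.1, is that (1.2) has a stable regularization if and only if $F$ is a $P_0$-function. Only continuity of $F$ is assumed. Thus, if any method is stable in this sense, then (1.3) already is.

Under a growth condition, Theorems 2.2 and 2.3 say more. Without the $P_0$ property, every sufficiently accurate method jumps when a single component of $q$ is varied. Randomized methods then have mean-square Hölder exponent at most $1/2$, and (1.4) with a random $x^*$ attains it. Theorems 2.4 and 2.5 characterize stable regularizability of (1.1) when $m=n$ and $\Phi_0$ is proper.

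The closest converses known to us concern exact solutions. A linear complementarity problem is uniquely solvable for all $q$ exactly when its matrix is a $P$-matrix [8]. It follows that, for linear $F$, the particular scheme (1.3) is uniquely solvable for all data and all $\alpha$ only in the $P_0$ case. Unique solvability of nonlinear problems is studied in [9], Lipschitz solution maps in [10], and continuous selections of exact solutions in [11]. These results do not exclude other ways of producing approximate solutions.

## 2. Main results

We write $|\cdot|$ for the maximum norm and $U_r=\{u:|u|<r\}$. For $u\in E^m$ we put $d+u=(p+u,q+u)$, so that $\Phi_{d+u}=\Phi_d-u$. We use the standard properties of the Brouwer degree [12], including the product formula and Borsuk's theorem that an odd map has odd degree.

**Theorem 2.1.** *Let $F:E^n\to E^n$ be continuous. Problem (1.2) has a stable regularization if and only if $F$ is a $P_0$-function. In that case the solutions of (1.3), for any $\alpha_k\to0$, form one. Moreover, every stable regularization then satisfies*

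$$\operatorname{dist}(R_k(d_k),S(d))\to0$$

*whenever $d_k\to d$ and $S(d)$ is nonempty and bounded.*

*Proof.* **Step 1: sufficiency.** We recall the argument of [3], [4], since we shall need it with parameters. Let $F$ be a $P_0$-function, and let $N_\alpha(x)$ be the left side of (1.3).

If $x\ne y$, then, after a possible interchange, some $i$ has $x_i>y_i$ and $F_i(x)\ge F_i(y)$. Hence $N_{\alpha,i}(x)>N_{\alpha,i}(y)$, and $N_\alpha$ is injective.

Let $|x^k|\to\infty$. Along a subsequence, each coordinate is bounded or tends to $\pm\infty$. Replace the unbounded coordinates by $0$ to obtain a bounded sequence $y^k$. Along a further subsequence, some unbounded coordinate $i$ satisfies $x_i^k(F_i(x^k)-F_i(y^k))\ge0$. Therefore $|N_{\alpha,i}(x^k)|\to\infty$. So $N_\alpha$ is proper, and by invariance of domain it is a homeomorphism of $E^n$.

This argument allows $d$, and any parameter on which the $P_0$-function $F$ depends continuously, to vary in a compact set. Hence $N_\alpha^{-1}$ is jointly continuous in its argument and these parameters. The homotopy $\lambda F$, $0\le\lambda\le1$, shows that $N_\alpha$ has degree $1$.

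Put $R_k(d)=N_{\alpha_k}^{-1}(0)$. Passing to the limit in (1.3) gives (a). On the open set $\{q<F(p)\}$ we have $R_k(d)=p$, which gives (b).

**Step 2: a degree formula.** In this step $m=n$, the maps $g,h$ are arbitrary continuous maps, and $(R_k)$ is a stable regularization of (1.1). We show that there are odd integers $\nu_k$ with the following property. For every $d$ and every bounded open $\Omega$ with $\partial\Omega\cap S(d)=\emptyset$,

$$\nu_k\deg(\Phi_d,\Omega,0)=\begin{cases}1,&R_k(d)\in\Omega,\\ 0,&R_k(d)\notin\Omega,\end{cases}\qquad\text{for all large }k. \tag{2.1}$$

By (b), we can fix $d_0$ and $r>0$ such that all points $R_k(d_0+u)$, $|u|\le r$, lie in a closed cube $Q$. Enlarge $Q$ so that it contains $\overline\Omega$. For $0\le t\le1$ put

$$d_t=(1-t)d_0+td,\qquad s_t(u)=R_k(d_t+u).$$

Take $\rho>r$ such that $\rho>1+|\Phi_{d_t}(x)|$ for all $t$ and all $x\in Q$. Take $e>0$ smaller than $1$, $r/2$ and $\min_{\partial\Omega}|\Phi_d|$. By (a) and compactness, for all large $k$,

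$$|\Phi_{d_t}(s_t(u))-u|\le e\quad\text{whenever } 0\le t\le1,\ |u|\le\rho,\ s_t(u)\in Q. \tag{2.2}$$

In particular, if $u,v\in\overline U_\rho$ and $s_0(u)=s_0(v)\in Q$, then $|u-v|\le2e<r$. So the homotopy $s_0(u)-s_0(-\lambda u)$, $0\le\lambda\le1$, has no zero with $|u|=r$. (This is the homotopy of the usual proof of invariance of domain.) At $\lambda=1$ it is an odd map. Hence

$$\nu_k:=\deg(s_0,U_r,s_0(0))$$

is odd. It does not depend on $d$ or $\Omega$, and by excision $U_r$ may be replaced by $U_\rho$.

By (2.2) and the choice of $\rho$, no set $s_t(\partial U_\rho)$ meets the connected set $Q$. Consequently

$$\deg(s_1,U_\rho,x)=\nu_k\qquad\text{for all }x\in Q. \tag{2.3}$$

Let $W=\{u\in U_\rho:s_1(u)\in\Omega\}$. Then $s_1(\partial W)\subset\partial\Omega$. The degree of $s_1$ on $W$ is $\nu_k$ at points of $\Omega$ and $0$ at points outside $\overline\Omega$. The product formula gives

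$$\deg(\Phi_d\circ s_1,W,0)=\nu_k\deg(\Phi_d,\Omega,0).$$

On $\partial W$ we have $|\Phi_d(s_1(u))-u|\le e<|\Phi_d(s_1(u))|$. So the left side equals the degree of the identity on $W$ at $0$. Since $0\in W$ means $R_k(d)\in\Omega$, this proves (2.1).

**Step 3: a box of negative degree.** This step is a derivative-free relative of the Gale–Nikaido argument [13]. Call $x\ne y$ a *reversed pair* if $(x_i-y_i)(F_i(x)-F_i(y))<0$ whenever $x_i\ne y_i$.

Suppose that $F$ is not a $P_0$-function, so that reversed pairs exist. Choose one for which the set $I$ of differing coordinates has the least size. Write the pair as $(a,z),(b,z)$ with $a,b\in E^I$, and put

$$f(\xi)=F_I(\xi,z),\qquad c=\tfrac12(f(a)+f(b)).$$

Let $B\subset E^I$ be the closed box with opposite vertices $a$ and $b$. We claim that

$$f\ne c\ \text{ on }\partial B,\qquad \deg(f,\operatorname{int}B,c)=-1. \tag{2.4}$$

Let $\Pi$ be the projection onto $B$, and let $G(\xi)=\xi-\Pi(\xi-f(\xi)+c)$. Since $G$ differs from the identity by a bounded map, its total degree is $1$. We have $(b_i-a_i)(f_i(a)-c_i)>0$ for all $i\in I$. Hence $G(\xi)=\xi-a$ near $a$, and similarly $G(\xi)=\xi-b$ near $b$.

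Let $w$ be any other zero of $G$. Then $w\in B$, and $(\xi_i-w_i)(f_i(w)-c_i)\ge0$ for all $\xi\in B$ and all $i$. If $w_i\ne a_i$, it follows that

$$(w_i-a_i)(f_i(w)-c_i)\le0<(w_i-a_i)(f_i(a)-c_i).$$

Thus $(w,z),(a,z)$ is a reversed pair, and in the same way so is $(w,z),(b,z)$. By minimality, $w$ differs from both $a$ and $b$ in every coordinate. So $w\in\operatorname{int}B$, and $G=f-c$ near $w$.

Conversely, every solution of $f=c$ in $B$ is a zero of $G$ other than $a$ and $b$. Additivity of the degree now gives $1=2+\deg(f,\operatorname{int}B,c)$, which proves (2.4).

**Step 4: conclusion.** Let (1.2) have a stable regularization. If $q<F(p)$, then $\Phi_d(x)=x-p$ near $p$. So (2.1) forces $\nu_k=1$ for large $k$. Therefore every degree $\deg(\Phi_d,\Omega,0)$ is $0$ or $1$.

Suppose that $F$ is not a $P_0$-function. In the notation of Step 3, let $L$ be the complement of $I$ and $\Omega=\operatorname{int}B\times(z+U_1)$. Take $q_I=c$ and $p_L=z$. Take $p_I$ and $q_L$ so negative that

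$$\Phi_d(x)=(F_I(x)-c,\ x_L-z)\quad\text{on }\overline\Omega.$$

By (2.4) this map has degree $-1$ on $\Omega$, a contradiction.

Finally, let $F$ be a $P_0$-function, let $\bar x\in S(d)$, and let $\Omega$ be a bounded open neighbourhood of $S(d)$. The homeomorphisms $N_\alpha-N_\alpha(\bar x)$ have degree $1$ on $\Omega$ at $0$, and they tend to $\Phi_d$ uniformly on $\overline\Omega$. So $\deg(\Phi_d,\Omega,0)=1$, and (2.1) gives $R_k(d)\in\Omega$ for large $k$. By (a), the image under $R_k$ of the segment $[d,d_k]$ misses $\partial\Omega$ for large $k$. Hence $R_k(d_k)\in\Omega$. ∎

The next two theorems use the growth condition

$$\max_i\min\{x_i,F_i(x)\}\to+\infty\quad\text{whenever }|x|\to\infty\text{ with }x\text{ bounded below}. \tag{2.5}$$

It holds, for example, when $F(x)-Mx$ is bounded for a strictly copositive matrix $M$. More generally, $M$ may be strictly semimonotone.

Under (2.5), every $S(d)$ is nonempty, and these sets are uniformly bounded for bounded data. Indeed, consider the homotopy $\min\{x-p,(1-t)(x-p)+t(F(x)-q)\}$, $0\le t\le 1$. Each of its zeros satisfies

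$$x\ge p,\qquad x_i=p_i\ \text{ or }\ F_i(x)\le q_i\quad\text{for each }i. \tag{2.6}$$

By (2.5) such points are bounded, so $\Phi_d$ has degree $1$ on large cubes.

**Theorem 2.2.** *Let $F$ be continuous, satisfy (2.5), and not be a $P_0$-function. Then there are $e,r>0$ and a segment of data $d(\tau)$, $|\tau|\le T$, along which only one component of $q$ varies, with the following properties.*

*(i) No continuous curve $x(\tau)$ satisfies $|\Phi_{d(\tau)}(x(\tau))|\le e$ for all $\tau$.*

*(ii) Let $N$ be large and $\tau_j=-T+2Tj/N$. If $|\Phi_{d(\tau_j)}(x^j)|\le e/2$ for $j=0,\dots,N$, then $|x^{j+1}-x^j|>r$ for some $j$.*

*Proof.* We keep $I,L,z,f,B,c$ from the preceding proof. Assume that $1\in I$, and put $J=I\setminus\{1\}$. Let $[l,l']$ be the range of $\xi_1$ on $B$. By (2.4) there is $\eta\in(0,1)$ with $|f-c|\ge3\eta$ on $\partial B$.

**Step 1: the data.** Put $p_L=z$. Choose $p_I$ so that $\xi_i-p_i>1+|f_i(\xi)-c_i|$ on $B$ for all $i\in I$. The sets

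$$K(s)=\{x:\ x_i\ge p_i-1\ \text{and}\ \min\{x_i,F_i(x)\}\le s\ \text{for all }i\}$$

are compact by (2.5). Choose successively

$$s_0>1+\max\{|p|,|c|,|l'|\},\qquad T>1+\max_{K(s_0)}|F_1-c_1|,\qquad K=K(s_0+T).$$

Define $d(\tau)$ by $q_1=c_1+\tau$, $q_J=c_J$, and $q_i=-2-\max_K|F|$ for $i\in L$.

Let $e<1$ and $|\Phi_{d(\tau)}(x)|\le e$. Then $x_i\ge p_i-1$ and $\min\{x_i,F_i(x)\}\le\max\{p_i,q_i\}+1$ for all $i$. So $x\in K$, and the choice of $q_L$ gives $|x_L-z|\le e$.

If $\tau=-T$, then $x\in K(s_0)$, so $F_1(x)-q_1>1$. Thus $x_1\le p_1+e<l$.

If $\tau=T$, then $x_1>l'$. Otherwise $x\in K(s_0)$, and then $F_1(x)-q_1<-1$, which is impossible.

Put $\psi(\xi)=\min\{\xi_J-p_J,f_J(\xi)-c_J\}$. By uniform continuity of $F$ near $K$, we can fix $e$ so small that, for every such $x$, the point $\xi=x_I$ satisfies

$$|\psi(\xi)|\le\eta/2,\qquad |\min\{\xi_1-p_1,\ f_1(\xi)-c_1-\tau\}|\le\eta/2. \tag{2.7}$$

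**Step 2: a tube containing the approximate solutions.** By minimality of $I$, the map $\xi_J\mapsto f_J(\xi_1,\xi_J)$ is a $P_0$-function for each $\xi_1$. Put

$$\psi^\alpha(\xi)=\min\{\xi_J-p_J,\ f_J(\xi)+\alpha(\xi_J-p_J)-c_J\}.$$

Take $\alpha>0$ so small that $|\psi^\alpha-\psi|\le\eta/2$ on $B$ and on the projection of $K$ to $E^I$. By Step 1 of the proof of Theorem 2.1, $H(\xi)=(\xi_1,\psi^\alpha(\xi))$ is a homeomorphism of $E^I$ of degree $1$. If $J$ is empty, $H$ is the identity.

The map $H$ carries $Z=\{|\psi^\alpha|\le\eta\}$ onto the product of a line and a cube. So $Z$ is simply connected, and its parts $Z_-=Z\cap\{\xi_1<l\}$ and $Z_+=Z\cap\{\xi_1>l'\}$ are path connected.

On $B$ we have $\psi=f_J-c_J$. Therefore

$$|f_1-c_1|\ge3\eta\ \text{ on }Z\cap\partial B,\qquad \deg\big((f_1-c_1,\psi^\alpha),\operatorname{int}B,0\big)=-1. \tag{2.8}$$

**Step 3: counting crossings.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Define $\theta:Z\to\mathbb R/\mathbb Z$ to be $\chi(f_1-c_1)$ modulo $1$ on $Z\cap B$, and $0$ elsewhere. By (2.8), $\theta$ is continuous.

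It maps every path in $Z$ from $Z_-$ to $Z_+$ to a loop. By Step 2, all these loops have the same winding number $w$. To compute $w$, consider the excursions of the path into $\operatorname{int}B$. An excursion counts $+1$ if $f_1-c_1$ is negative at its entry and positive at its exit. It counts $-1$ in the opposite case, and $0$ otherwise. Only finitely many counts are nonzero, and their sum is $w$.

For the path $t\mapsto H^{-1}(t,0)$, this sum is the one-dimensional degree of $f_1(H^{-1}(t,0))-c_1$ on the set $\{t:H^{-1}(t,0)\in\operatorname{int}B\}$. In the coordinates $(t,u)=H(\xi)$, the map in (2.8) is

$$(t,u)\mapsto\big(f_1(H^{-1}(t,u))-c_1,\ u\big).$$

By the reduction property of the degree, the two degrees agree. Thus $w=-1$.

Now suppose that a curve as in (i) exists. By Step 1, $\xi(\tau)=x_I(\tau)$ is a path in $Z$ from $Z_-$ to $Z_+$. While it is in $B$ we have $\xi_1-p_1>1$, so (2.7) gives

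$$|f_1(\xi(\tau))-c_1-\tau|\le\eta/2.$$

By (2.8), an excursion counting $-1$ would begin at a positive $\tau$ and end at a negative one. This is impossible, so $w\ge0$. The contradiction proves (i).

For (ii), choose $r>0$ so that each $\Phi_{d(\tau)}$ varies by at most $e/4$ between points of the convex hull of $K$ at distance at most $r$. Let $2T/N\le e/4$. If all $|x^{j+1}-x^j|\le r$, the polygon through the points $x^j$ contradicts (i). ∎

A *random regularization* is a family of random vectors $R_k(d)$ such that, almost surely, $\Phi_d(R_k(d))\to0$ uniformly on bounded sets of data. No continuity is required of its realizations. We say that it has *exponent* $\beta\in(0,1]$ if, for each $k$ and each bounded set $D$, there is $C$ with

$$\big(\mathbb E\|R_k(d)-R_k(d')\|^2\big)^{1/2}\le C|d-d'|^\beta,\qquad d,d'\in D.$$

**Theorem 2.3.** *Let $F$ be continuous and satisfy (2.5). The largest exponent of a random regularization of (1.2) is $1$ if $F$ is a $P_0$-function, and $1/2$ otherwise. In both cases, minimizers of (1.4), with $\alpha_k\to0$ and $x^*$ uniformly distributed in $[0,1]^n$, form a random regularization with exponent $1/2$.*

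*Proof.* Let $F$ be a $P_0$-function. The solutions of (1.3) satisfy (2.6). So they are bounded on bounded sets of data, uniformly in $\alpha$, and their residuals are $O(\alpha)$ there. Approximate the $k$th solution map uniformly within $1/k$ by a smooth map. This gives exponent $1$.

Let $F$ not be a $P_0$-function, and consider any random regularization. For large $k$, with probability at least $1/2$, the residual is at most $e/2$ at all the grid points of Theorem 2.2, for all $N$. Fix such a $k$, and put $\delta=2T/N$. For each large $N$, part (ii) gives an index $j$ with

$$\mathbb P\big(|R_k(d(\tau_{j+1}))-R_k(d(\tau_j))|>r\big)\ge\frac1{2N}=\frac{\delta}{4T}.$$

The mean square of this difference is at least $r^2\delta/(4T)$. Letting $N\to\infty$ excludes every $\beta>1/2$.

For the last assertion, write (1.4) as $\Psi_d(x)+\alpha\|x-x^*\|^2$, and let $x_\alpha(d)$ be any minimizer. Let $d$ range over a bounded set $D$. Comparison with a point of $S(d)$ shows that all $x_\alpha(d)$ lie in one compact set, and that $\Psi_d(x_\alpha(d))\le C\alpha$. So the products in (1.4) are $O(\sqrt\alpha)$ and $\varphi_j=O(\alpha^{1-\mu_j})$. Hence the residual tends to zero uniformly in $d\in D$ and $x^*\in[0,1]^n$.

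For fixed $\alpha$, consider the convex function

$$v_d(x^*)=\max_x\{2\langle x^*,x\rangle-\|x\|^2-\Psi_d(x)/\alpha\}.$$

Its gradient is $2x_\alpha(d)$ almost everywhere, and is bounded on the cube by a constant $\Lambda$. Also $|v_d-v_{d'}|\le\kappa:=C'|d-d'|/\alpha$ on the cube.

We now use the known stability of gradients of convex functions; see [14] for an $L^1$ form and [15] for an $L^2$ form. If $v,\tilde v$ are convex on $[0,1]$, with slopes in $[-\Lambda,\Lambda]$ and $|v-\tilde v|\le\kappa$, then

$$\int_0^1(v'-\tilde v')^2=\big[(v-\tilde v)(v'-\tilde v')\big]_0^1-\int_0^1(v-\tilde v)\,d(v'-\tilde v')\le8\Lambda\kappa.$$

Applying this on lines parallel to the axes gives $\mathbb E\|x_\alpha(d)-x_\alpha(d')\|^2\le2n\Lambda\kappa$. This is exponent $1/2$. ∎

We return to the general problem (1.1) and assume that

$$m=n,\qquad |\min\{g(x),h(x)\}|\to\infty\ \text{ as }|x|\to\infty. \tag{2.9}$$

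Since $|\Phi_d-\Phi_0|\le|d|$, every $\Phi_d$ is then proper. A nonempty compact subset of $E^n$ is *cell-like* if it can be contracted to a point within each of its neighbourhoods. We need two known results.

(A) An upper semicontinuous multifunction from a cube to $E^n$ with cell-like values has, for each $\varepsilon>0$, a continuous single-valued approximation whose graph lies within $\varepsilon$ of its graph [16].

(B) A nonempty compact set $X\subset E^n$ is cell-like if every open neighbourhood $V'$ contains an open neighbourhood $V$ such that the inclusion $V\subset V'$ is zero on reduced integral homology and every loop in $V$ contracts in $V'$ [17].

**Theorem 2.4.** *Let $g,h$ be continuous and satisfy (2.9). Problem (1.1) has a stable regularization if and only if every set $S(d)$ is cell-like.*

*Proof.* Suppose that all $S(d)$ are cell-like. By (2.9), $S$ is locally bounded and upper semicontinuous. Apply (A) on $[-k,k]^{2n}$ with $\varepsilon=1/k$, and compose with the projection onto this cube. The resulting maps satisfy (a) and (b).

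Conversely, let $(R_k)$ be a stable regularization. Take $d_0$ such that $R_k(d_0)$ is bounded, and let $D$ be any closed cube of data containing $d_0$. Choose a cube $Q$ that contains all $R_k(d_0)$ in its interior and satisfies $|\Phi_d|>1$ on $\partial Q$ for $d\in D$. By (a), the connected set $R_k(D)$ misses $\partial Q$ for large $k$, so it lies in $Q$. Using (a) again, $\Phi_d(R_k(d))\to0$ uniformly on $D$. In particular, each $S(d)$ is nonempty.

Fix $d$. The bounded open sets $V_t=\{|\Phi_d|<t\}$ form a neighbourhood basis of $S(d)$. Fix $t>0$, take $k$ large, and put $s(u)=R_k(d+u)$. Then $\Phi_d\circ s$ is close to the identity on any prescribed cube. So $s(\overline U_{2t})\subset V_{3t}$, the set $s(\partial U_{2t})$ misses $V_t$, and $s(0)\in V_t$. Formula (2.1) gives $\nu_k=\pm1$. By (2.3) and excision,

$$\deg(s,U_{2t},x)=\nu_k=\pm1\qquad\text{for all }x\in V_t. \tag{2.10}$$

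Thus $s$ is a proper map of degree $\pm1$ from $W=U_{2t}\cap s^{-1}(V_t)$ to $V_t$. By Poincaré duality it is surjective on homology. The composite $W\to V_t\subset V_{3t}$ factors through the cube $U_{2t}$. Hence the inclusion $V_t\subset V_{3t}$ is zero on reduced homology.

Next let $V$ be a component of $V_t$. Let $\pi$ be the universal covering of the component of $V_{3t}$ that contains $s(\overline U_{2t})$, and hence $V$. Let $\tilde s$ be a lift of $s|_{\overline U_{2t}}$. Since $\pi$ is regular, all components of $\pi^{-1}(V)$ cover $V$ with the same number $N$ of sheets.

The degree of $\tilde s$ is constant on each of these components. For $x\in V$, its values at the points of $\pi^{-1}(x)$ add up to the degree in (2.10). Only finitely many are nonzero, because $\tilde s$ has compact image. So $N$ is finite and divides $1$. Therefore every loop in $V$ lifts to a loop, and so contracts in $V_{3t}$. Now (B) applies. ∎

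For analytic maps this topological condition reduces to a condition on pairs of points. Call $(g,h)$ a *$P_0$-pair* if for all $x\ne y$ there is an index $i$ with

$$(g_i(x),h_i(x))\ne(g_i(y),h_i(y)),\qquad (g_i(x)-g_i(y))(h_i(x)-h_i(y))\ge0.$$

**Theorem 2.5.** *Let $g,h$ be real analytic and satisfy (2.9). The following are equivalent:*

*(i) problem (1.1) has a stable regularization;*

*(ii) $(g,h)$ is a $P_0$-pair;*

*(iii) for every $d$ and $\alpha>0$ there is exactly one $x$ with*

$$g(x)>p,\qquad h(x)>q,\qquad (g_i(x)-p_i)(h_i(x)-q_i)=\alpha,\quad i=1,\dots,n. \tag{2.11}$$

*When they hold, the solutions of (2.11), for any $\alpha_k\to0$, form a stable regularization.*

*Proof.* We use the Chen–Harker–Kanzow–Smale smoothing function

$$\gamma(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\alpha}\Big).$$

It is increasing in each argument, satisfies $\gamma(a+t,b+t)=\gamma(a,b)+t$, and differs from $\min\{a,b\}$ by at most $\sqrt\alpha$. Its zero set is the branch $\Gamma=\{a,b>0,\ ab=\alpha\}$. So (2.11) is the equation $\Phi_d^\alpha(x)=0$, where $\Phi^\alpha_d$ is the proper analytic map with components $\gamma(g_i-p_i,h_i-q_i)$.

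Two distinct points $(a,b),(a',b')$ lie on a common translate of $\Gamma$ exactly when $(a-a')(b-b')<0$. Indeed, for $\Delta>0$ the difference $\alpha/t-\alpha/(t+\Delta)$, $t>0$, takes every positive value.

Hence (ii) makes $\Phi_d^\alpha$ injective, and therefore a homeomorphism, which gives (iii). If (ii) fails at $x,y$, we can choose $d$ so that both points solve (2.11). So (ii) and (iii) are equivalent.

Under (iii), the solution of (2.11) is bounded for bounded $d$ and $\alpha$. It has a closed graph, so it is continuous in $d$. Its residual $|\Phi_d|$ is at most $\sqrt\alpha$. This gives (i) and the final assertion.

It remains to deduce (iii) from (i). Call a closed set *acyclic* if it is nonempty and its reduced Čech cohomology with coefficients in $\mathbb Z_2$ vanishes. We use two standard facts [18]:

- By the Vietoris–Begle theorem, if a proper continuous real function has acyclic fibres over all of $\mathbb R$, then the preimage of each closed interval, bounded or not, is acyclic.
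- By the Mayer–Vietoris sequence, the union of two closed acyclic sets is acyclic exactly when their intersection is.

We prove by induction on $i$ that, for every $d$, the system formed by the first $i$ equations of $\Phi_d^\alpha=0$ and the last $n-i$ equations of $\Phi_d=0$ has an acyclic solution set. For $i=0$ this follows from Theorem 2.4.

For the inductive step, let $Z$ be the solution set of all equations of this system except the $i$th. On $Z$ consider the functions

$$\sigma=\gamma(g_i-p_i,h_i-q_i),\qquad \lambda_{a,b}=\min\{g_i-p_i-a,\ h_i-q_i-b\},\quad (a,b)\in E^2.$$

They are proper by (2.9). Since $\lambda_{a,b}-t=\lambda_{a+t,b+t}$, the inductive hypothesis says that every fibre of every $\lambda_{a,b}$ is acyclic. Hence $Z$ and all the sets

$$A_{a,b}=\{\lambda_{a,b}\le0\},\qquad B_{a,b}=\{\lambda_{a,b}\ge0\}$$

are acyclic.

The minimum of two functions $\lambda_{a,b}$ is again such a function. So the sets $A_{a,b}$ are closed under finite unions, and the sets $B_{a,b}$ under finite intersections. By the distributive laws, Mayer–Vietoris and induction on the number of sets, all finite intersections of sets $A_{a,b}$ and all finite unions of sets $B_{a,b}$ are acyclic.

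Thus, if $\mu$ is a maximum of finitely many $\lambda_{a,b}$ and $\varepsilon\ge0$, both $\{\mu\le0\}$ and $\{\mu\ge-\varepsilon\}$ are acyclic. Their union is $Z$, so

$$\{x\in Z:-\varepsilon\le\mu(x)\le0\}\ \text{ is acyclic}. \tag{2.12}$$

The monotonicity and translation properties of $\gamma$ give $\sigma=\sup_{(a,b)\in\Gamma}\lambda_{a,b}$. Using a dense sequence in $\Gamma$, we obtain finite maxima $\mu_k$ that increase to $\sigma$.

The set $X=\{x\in Z:\sigma(x)=0\}$ is compact. It is nonempty, because $Z$ is connected and $\sigma$ differs by a bounded amount from the surjective function $\lambda_{0,0}$. By Dini's theorem, $\varepsilon_k=\max_X(-\mu_k)$ decreases to $0$. We have

$$X\subset\{-\varepsilon_k\le\mu_k\le0\}\subset C_k:=\{\mu_k\le0,\ \sigma\ge-\varepsilon_k\},$$

and the compact sets $C_k$ decrease to $X$. By continuity of Čech cohomology, each reduced class on $X$ is the restriction of a class on some $C_k$. By (2.12) it vanishes. This completes the induction.

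For $i=n$ we find that the solution set of (2.11) is a compact acyclic real analytic set. A compact real analytic set of dimension $k$ has a nonzero fundamental class modulo $2$ [19], and so has nonzero cohomology in degree $k$. Therefore $k=0$, and the set is a single point. (This last argument is akin to Church's theorem on analytic monotone maps [20].) ∎

**Remark 1.** For $F(x)=Mx$, a shift of $p$ amounts to a shift of $q$. So the linear complementarity problem, with $q$ as its only datum, has a stable regularization exactly when $M$ is a $P_0$-matrix.

For nonlinear $F$ the shifts $p$ cannot be omitted. Let $F$ be a homeomorphism of $E^2$ that is the identity outside a disc in the open positive quadrant, and a half-turn on a smaller concentric disc. Then $F$ is not a $P_0$-function. Yet for $p=0$ the solution $\max\{F^{-1}(q),0\}$ is unique and continuous in $q$.

**Remark 2.** Theorem 2.1 has a version for continuous $F$ defined only on the nonnegative orthant, with data $p\ge0$: a stable regularization exists exactly when $F$ is a $P_0$-function on the orthant.

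For sufficiency, apply (1.3) to the $P_0$-function $F(\max\{x,0\})$. For necessity, the maps

$$(p,q)\mapsto\log\big(\exp p+\operatorname{abs}(R_k(\exp p,q)-\exp p)\big),$$

with componentwise operations, form a stable regularization for $F\circ\exp$. So there is no reversed pair in the open orthant. A small translation excludes one in the closed orthant.

**Remark 3.** The results concern methods that are defined for all data and whose limits remain solutions when the data vary with $k$. They say nothing about methods defined only near one datum, or required to converge only for each fixed datum.

For $m>n$ no stable regularization exists. Indeed, (2.2) still holds and gives $s_0(u)\ne s_0(-u)$ for $|u|=r$, contrary to the Borsuk–Ulam theorem. The case $m<n$ is not treated here.
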